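\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\title{\bf Adaptive Grouping Method for the Cox Model\\
with Arbitrarily Correlated Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse regression in polynomial time with no condition on the
correlations among the covariates. The best known general guarantee is the slow
rate $(s/n)^{1/2}$ of the Lasso. We show that it can be improved for every
design, provided the $s$ nonzero coefficients carry a small random perturbation.
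Up to logarithms, we obtain the rate $(s/n)^{4/7}$ in the Cox model and any
exponent below $3/4$ in the linear model. If the Cox coefficients drift over
about $\log n$ periods of follow-up, we obtain the oracle rate $s/n$. The oracle
property follows under a signal condition. The proofs rest on a new form of the
grouping effect.
\end{abstract}

\section{Introduction}

A survival study usually records many more covariates than influence the hazard,
and some of them nearly duplicate others. Penalized versions of the partial
likelihood of Cox \cite{C72} are the standard tool for finding the relevant ones.
Tibshirani \cite{T97} used the Lasso penalty. Fan and Li \cite{FL02} and Zou
\cite{Z06} gave penalties with the oracle property: \emph{the true model is
selected, and its coefficients are estimated as accurately as if it had been
given.} The Elastic Net of Zou and Hastie \cite{ZH05} has the grouping effect:
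\emph{highly correlated covariates are treated alike.} Zou and Zhang \cite{ZZ09}
combined the two ideas in the Adaptive Elastic Net, and Li, Wei and Dai
\cite{LWD15} carried it to the Cox model.

The purpose of the combination is to keep oracle accuracy under strong
correlation, but the theory excludes this case. The simulation in \cite{LWD15}
has duplicated and linearly dependent covariates, whereas its oracle theorem
needs a positive definite information matrix. High-dimensional results
\cite{BFJ11,H13,FGS21} need restricted eigenvalue or similar conditions. This
leads to the question studied here: \emph{can the grouping effect take the place
of such conditions?}

Even in the linear model there is a well-known obstacle. With $n$ observations,
$p$ standardized covariates and $s$ nonzero coefficients, exhaustive search has
prediction error $O(s\log p/n)$ for every design \cite{RWY11}. The best known
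guarantee in polynomial time for every design is the slow rate
$\|\beta\|_1\sqrt{\log p/n}$. Its dependence on $n$ cannot be improved for the
Lasso \cite{DHL17}, or for the worst local minimum of any coordinate-separable
penalty \cite{ZWJ17}. There are also worst-case computational lower bounds
\cite{ZWJ14,GVV24,LMW26}. Faster rates are known for structured designs, such as
clusters \cite{B13}, small treewidth \cite{K21}, few outlying eigenvalues
\cite{K23} and latent factors \cite{K24}.

We leave the design and the true support arbitrary, and exclude only exceptional
values of the nonzero coefficients. As in smoothed analysis \cite{ST04}, these
coefficients are arbitrary numbers plus a random perturbation. To describe the
results, suppose that $\|\beta\|_2$ is of order one and that each nonzero
coefficient is perturbed by a small fixed fraction of the typical size
$s^{-1/2}$. Up to logarithmic factors, we obtain the following prediction errors
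in polynomial time, \emph{for every design}.
\begin{itemize}
\item[(1)] In the Cox model with bounded relative risks, the error is
$(s/n)^{4/7}$ (Theorem \ref{t:cox}).
\item[(2)] Suppose that the coefficients are perturbed anew in each of $R$
periods, as in the dynamic model of Gamerman \cite{G91}. Then the error is
$(s/n)^{(R+3)/(R+6)}$. For $R$ of order $\log n$ this is the oracle rate $s/n$
(Theorem \ref{t:cox}). For every $R$, the oracle property holds when the signals
exceed the error (Theorem \ref{t:oracle}).
\item[(3)] In the ordinary linear model with one response, the error is
$(s/n)^{(3T+1)/(4T+2)}$ after any fixed number $T$ of adaptive stages. The
exponent is $2/3$ for $T=1$ and tends to $3/4$ (Theorem \ref{t:lin}). The Lasso
and the Elastic Net remain at $n^{-1/2}$ under the same assumptions
(Proposition \ref{p:en}).
\end{itemize}

To our knowledge, these are the first polynomial-time bounds that improve the
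exponent $1/2$ without a condition on the design. The closest earlier results
also use random coefficients. Cand\`es and Plan \cite{CP09} treat one response
and Eldar and Rauhut \cite{ER10} treat several, both under incoherence-type
conditions. Subspace methods \cite{LBJ12} need at least $s$ responses, or else a
restricted isometry condition.

The idea is as follows. The score of a true variable in a penalized fit is
bounded by the penalty level, and it is monotone in the true coefficient. Its
derivative is therefore small for most values of that coefficient. For a suitable
strictly convex penalty, this derivative bounds the squared distance from the true
variable to the span of a few variables drawn at random from the fit. So one fit
approximates the whole span of the true variables, and not only the true
predictor. We then project out the drawn variables and repeat.

Several tools are borrowed. Entropy penalties for sparse estimation are due to
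Koltchinskii \cite{K09}, and our penalty is the hyperbolic entropy of
\cite{GHS20}. We use Stein's integration by parts \cite{S81} and Maurey's sampling
argument \cite{P81}, the latter also in the manner of Oliveira \cite{O16}. The
reuse of one response in Section 5 is in the spirit of information bounds for
adaptive data analysis \cite{RZ16}.

Section 2 defines the method. Section 3 proves its grouping effect, and Section 4
derives the rates and the oracle property. Section 5 treats the linear model and
compares the method with the Elastic Net.

\section{Adaptive grouping method}

Let $X$ be a fixed $n\times p$ matrix, $n,p\ge2$, with rows $X_i^T$ and columns
$x_j$. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|x_j\|^2\le n$. In the
Cox model the columns are centered, which does not change the partial likelihood.
Let $0=t_0<\dots<t_R$, and let the hazard of subject $i$ be
\begin{equation}\label{model}
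h(t\mid X_i)=h_0(t)\exp(\beta_r^TX_i),\qquad t_{r-1}<t\le t_r ,
\end{equation}
where $h_0$ is unknown. The usual Cox model is the case $R=1$. The negative
partial log-likelihood of period $r$ is
\[
L_r(b)=\sum_{i}\Big\{\log\sum_{l\in\mathcal R_i}\exp(b^TX_l)-b^TX_i\Big\},
\]
where $i$ runs over the observed failures in that period and $\mathcal R_i$ is
the risk set at the failure of $i$.

For $J\subset\{1,\dots,p\}$, let $V_J$ be the span of $\{x_j:j\in J\}$ and let
$\Pi_J$ be the orthogonal projection onto $V_J^\perp$. Put
\[
w_j=\|\Pi_Jx_j\|,\qquad z_j=\Pi_Jx_j/w_j,\qquad m_J(b)=\sum_{j=1}^pw_j|b_j|,
\]
with $z_j=0$ if $w_j=0$. Thus the adaptive weight of a covariate is its distance
from the covariates already chosen. The method alternates two steps.

\medskip\noindent\emph{Fitting step.} For tuning parameters $\lambda_1$ and $K$,
let
\begin{equation}\label{fit}
\hat\beta_r(J)\in\arg\min\big\{L_r(b)+\lambda_1m_J(b):\ \|Xb\|_\infty\le K\big\}.
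\end{equation}

\noindent\emph{Grouping step.} For $v\in\R^n$ and $\lambda>0$, let
\begin{equation}\label{prox}
\zeta(v)=\arg\min_{\zeta\in\R^n}\Big\{\frac12\|v-\zeta\|^2
+\frac{\lambda^2}{p}\sum_{j=1}^p\cosh\frac{\ip{z_j}{\zeta}}{\lambda}\Big\},
\quad a_j=\frac{\ip{z_j}{\zeta(v)}}{\lambda},\quad \Gamma_j=\frac{\cosh a_j}{p}.
\end{equation}
Generate independent Poisson variables $N_j$ with means $\Gamma_j$, and
\emph{draw} the covariates with $N_j>0$.

\medskip
The minimizer in \eqref{prox} is characterized by
\begin{equation}\label{kkt}
v=\zeta+\frac\lambda p\sum_{j=1}^p\sinh(a_j)\,z_j .
\end{equation}
Hence $\zeta$ is the residual of a penalized regression of $v$ on the $z_j$, in
which the penalty on a coefficient $c$ has derivative
$\lambda\operatorname{arsinh}(pc/\lambda)$. Like the Elastic Net, this penalty is
a strictly convex compromise between ridge and Lasso.

\begin{defn}\label{d:method}
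Fix $k\ge1$. A \emph{round} with input $(J,\tilde\eta)$, $\tilde\eta\in\R^n$,
computes \eqref{prox} at $v=\Pi_J\tilde\eta$ for every power of two
$\lambda\in[1/n,2n^2]$. It performs the draw for each $\lambda$ with
$\sum_j\Gamma_j\le k$, and returns the union of $J$ and all drawn covariates.

Let $J_0=\emptyset$, and let $J_r$ be the output of the round with input
$(J_{r-1},X\hat\beta_r(J_{r-1}))$. The \emph{adaptive grouping estimator} is
$\hat\beta_r=\hat\beta_r(J_R)$, $r=1,\dots,R$.
\end{defn}

For $R=1$ there are two penalized Cox fits, the first of which determines the
weights of the second, just as in the Adaptive Elastic Net. In general the method
solves $O(R\log n)$ convex programs, and so it takes polynomially many arithmetic
operations. We analyze exact solutions, but approximate ones suffice. An error of
one in the value of \eqref{fit} changes only the constants in Lemma \ref{l:fit}.
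An approximate solution of \eqref{kkt} is an exact solution for a nearby $v$,
which Theorem \ref{t:group} allows.

\section{Grouping effect}

Equation \eqref{kkt} gives $\|\zeta\|\le\|v\|$. If $\rho_{ab}=\ip{z_a}{z_b}$ is
the partial correlation given $J$ of two covariates outside $V_J$, it follows that
\[
|\log\Gamma_a-\log\Gamma_b|\le\frac{\|v\|}{\lambda}\sqrt{2(1-\rho_{ab})}.
\]
This is the familiar pairwise grouping effect. We need a statement about all the
true variables together, and we first say which coefficients it covers. Let $A$
be a fixed set of $s$ indices, $1\le s\le n$.

\begin{defn}\label{d:gen}
Let $\delta>0$ and $0<B\le n$. A random vector $\beta$ supported on $A$ is
\emph{$(B,\delta)$-generic} if $\|\beta\|\le B$ and $\beta_A$ has a continuously
differentiable density $f$ on $\R^s$ with
\[
\int_{f>0}\frac{\nabla f\,\nabla f^T}{f}\preceq\delta^{-2}I .
\]
We write $D=B^2/\delta^2$.
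\end{defn}

Integration by parts gives $s=-\E\ip{\beta_A}{\nabla\log f}\le B\sqrt s/\delta$,
so $D\ge s$. The setting of the Introduction is $B\asymp1$,
$\delta\asymp s^{-1/2}$ and $D\asymp s$.

The main example is $\beta_A\sim N(\bar\beta,\delta^2I)$ with an arbitrary center
$\bar\beta$. To give it compact support, fix $x\ge2$ and multiply its density by
$\psi^2$. Here $\psi$ is a smooth cutoff with $\|\nabla\psi\|\le1/\delta$, equal
to one within distance $\delta(\sqrt s+x)$ of $\bar\beta$ and to zero beyond
$\delta(\sqrt s+x+2)$. After normalization, the law has changed by at most
$e^{-x^2/2}$ in total variation, and it is
$(\|\bar\beta\|+\delta(\sqrt s+x+2),\,\delta/4)$-generic.

We measure progress by
\[
\Delta(J)=\sum_{j\in A}\|\Pi_Jx_j\|^2 .
\]
This decreases as $J$ grows, and $m_J(\beta)\le B\sqrt{\Delta(J)}\le B\sqrt{ns}\le n^2$.
Put $\ell=\log(6pn^6)$.

\begin{theorem}\label{t:group}
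Fix $J$ with $\Delta=\Delta(J)>0$, and fix $\varepsilon\ge1$. Let $\beta$ be
$(B,\delta)$-generic, and let $\tilde\eta$ be a random vector that may depend on
$\beta$ in any way. The output $J'$ of the round with input $(J,\tilde\eta)$
satisfies
\[
\E\Big[\Delta(J')\,\mathbf 1\{\|\tilde\eta-X\beta\|\le\varepsilon\}\Big]
\le12\,\ell^3\Big\{\Big(\frac{\varepsilon^2}{\delta^2\Delta}\Big)^{1/3}
+\frac Dk\Big\}\Delta .
\]
\end{theorem}

The proof uses two lemmas. For given $J$, $v$ and $\lambda$, write
\[
H=\sum_j\Gamma_jz_jz_j^T,\qquad M=(I+H)^{-1}.
\]

\begin{lemma}\label{l:basic}
\begin{itemize}
\item[(i)] If $\|v\|\le2n^2$ and $\lambda\ge1/n$, then $|a_j|\le\ell$ for all $j$.
\item[(ii)] The map $v\mapsto\zeta(v)$ is smooth, with Jacobian $M$.
\item[(iii)] If $J'$ contains $J$ and the drawn covariates, then
$\E\|\Pi_{J'}x\|^2\le x^TMx$ for every $x\in\R^n$, where the expectation is over
the draw.
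\end{itemize}
\end{lemma}

\begin{proof}
Comparing the minimum in \eqref{prox} with the value at $\zeta=0$ gives
$\cosh a_j\le p\{1+\|v\|^2/(2\lambda^2)\}\le3pn^6$. This proves (i). Part (ii)
follows from \eqref{kkt} and the inverse function theorem.

For (iii), the vector $x'=\sum_jN_j\ip{z_j}{Mx}z_j$ lies in $V_{J'}$ and has mean
$HMx=x-Mx$. Therefore
\[
\E\|x-x'\|^2=\|Mx\|^2+\sum_j\Gamma_j\ip{z_j}{Mx}^2=x^TM(I+H)Mx=x^TMx .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:stable}
Let $v=\Pi_JX\beta$, $\|\tilde v-v\|\le\varepsilon$, $\|\tilde v\|\le2n^2$ and
$\lambda\ge1/n$. Mark quantities computed at $\tilde v$ by a tilde. Then
\begin{equation}\label{mass}
\sum_j\tilde\Gamma_j\le1+\frac{\ell\,m_J(\beta)}\lambda+\frac{\varepsilon^2}{4\lambda^2},
\end{equation}
and for every matrix $Y$ with $n$ rows,
\begin{equation}\label{compare}
\tr(Y^T\tilde MY)\le3\tr(Y^TMY)+\|Y\|_{\rm op}^2\frac{\varepsilon^2}{2\lambda^2}.
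\end{equation}
\end{lemma}

\begin{proof}
We have $v=\sum_j\beta_jw_jz_j$. By \eqref{kkt} and Lemma \ref{l:basic}(i),
\[
\|\tilde\zeta\|^2+\frac{\lambda^2}p\sum_j\tilde a_j\sinh\tilde a_j
=\ip{\tilde v}{\tilde\zeta}\le\lambda\ell\,m_J(\beta)+\varepsilon\|\tilde\zeta\| .
\]
Since $\cosh a\le1+a\sinh a$ and $\varepsilon x-x^2\le\varepsilon^2/4$, we get
\eqref{mass}.

Next subtract the two versions of \eqref{kkt} and take the inner product with
$\tilde\zeta-\zeta$. In the same way,
\[
\frac1p\sum_j(\sinh\tilde a_j-\sinh a_j)(\tilde a_j-a_j)\le\frac{\varepsilon^2}{4\lambda^2}.
\]
All terms are nonnegative. If $|\tilde a_j-a_j|\le1$, then
$\Gamma_j\le3\tilde\Gamma_j$. Otherwise the $j$th term of the sum is at least
$\int_0^1e^{-x}\cosh a_j\,dx\ge\frac12\cosh a_j$. Hence $H\preceq3\tilde H+G$ for
a matrix $G\succeq0$ with $\tr G\le\varepsilon^2/(2\lambda^2)$. It follows that
\[
\tilde M-\tilde MG\tilde M\preceq(I+\tilde H+G)^{-1}\preceq3M ,
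\]
where the first inequality uses $I-F\preceq(I+F)^{-1}$ with
$F=\tilde M^{1/2}G\tilde M^{1/2}$. As $\|\tilde M\|_{\rm op}\le1$, this gives
\eqref{compare}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:group}]
Put $S=\delta\sqrt\Delta$ and $E=B\sqrt\Delta=S\sqrt D$. Since
$\Delta(J')\le\Delta$, we may assume that $S\ge\varepsilon$ and $k\ge4\ell D$. Let
\[
u=\max\big\{(S\varepsilon^2)^{1/3},\ 2\ell E\sqrt s/k\big\},
\qquad\text{so that}\qquad1\le\varepsilon\le u\le E\le n^2 .
\]
Let $Z=\Pi_JX_A$, and order its right singular vectors by decreasing singular
value. For each power of two $q$ with $1\le q\le s$, let $O_q$ have as columns the
singular vectors numbered $q,\dots,\min(2q-1,s)$, and put $Y_q=ZO_q$. There are at
most $\ell$ such blocks, and
\begin{equation}\label{blocks}
\|Y_q\|_{\rm op}^2\le\Delta/q,\qquad\Delta(J')=\sum_q\|\Pi_{J'}Y_q\|_F^2 .
\end{equation}
Fix $q$, and let $\lambda$ be the power of two in $[u/\sqrt q,2u/\sqrt q)$. It lies
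in $[1/n,2n^2]$.

First consider the exact input $v=Z\beta_A$. The vector field
$g(\beta_A)=Z^T\zeta(Z\beta_A)$ has Jacobian $Z^TMZ$. Its coordinates are
$\lambda w_ja_j$, so $\|g\|\le\lambda\ell\sqrt\Delta$ on the support of $f$. The
matrix $O_q$ does not depend on $\beta$. Integration by parts and the
Cauchy--Schwarz inequality give
\begin{equation}\label{stein}
\E\tr(Y_q^TMY_q)=-\E\ip{O_q^Tg}{O_q^T\nabla\log f}
\le\frac{\lambda\ell\sqrt{q\Delta}}\delta\le2\ell\Delta\,\frac uS .
\end{equation}

Now let $\tilde v=\Pi_J\tilde\eta$, and let $\Omega$ be the event
$\|\tilde\eta-X\beta\|\le\varepsilon$. On $\Omega$ we have
$\|\tilde v\|\le E+\varepsilon\le2n^2$, and \eqref{mass} gives
$\sum_j\tilde\Gamma_j\le1+k/2+s/4\le k$. So the round performs the draw for this
$\lambda$. By Lemma \ref{l:basic}(iii), \eqref{compare}, \eqref{blocks} and
\eqref{stein},
\[
\E\big[\|\Pi_{J'}Y_q\|_F^2\,\mathbf 1_\Omega\big]
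\le6\ell\Delta\frac uS+\frac{\Delta\varepsilon^2}{2u^2}
\le\Delta\Big\{7\ell\Big(\frac\varepsilon S\Big)^{2/3}+12\ell^2\frac Dk\Big\}.
\]
The last step uses $u/S\le(\varepsilon/S)^{2/3}+2\ell D/k$ and
$\varepsilon^2/u^2\le(\varepsilon/S)^{2/3}$. Summing over $q$ completes the proof.
\end{proof}

\section{Oracle property}

We return to the model \eqref{model}. Fix $K\ge1$, $0<\gamma\le1$ and
$0<\alpha<1/4$, and assume the following.
\begin{itemize}
\item[(a)] Given $\beta_1,\dots,\beta_R$, all failure and censoring times are
independent. The law of a censoring time may depend on the subject. Neither these
laws nor $h_0$ depend on the coefficients.
\item[(b)] With probability at least $1-\alpha$, the coefficients are such that
$\|X\beta_r\|_\infty\le K$ for all $r$, each subject is at risk at $t_R$ with
probability at least $\gamma$, and the expected number of observed failures in
each period is at least $\gamma n$. Also $\gamma n\ge8\log(3R/\alpha)$.
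\item[(c)] For each $r$, conditionally on $\beta_1,\dots,\beta_{r-1}$, the vector
$\beta_r$ is $(B,\delta)$-generic, with the same support $A$.
\end{itemize}
Conditions (a) and (b) are of the usual kind. Condition (c) covers a Gaussian
random walk, after the truncation described in Section 3. Nothing is assumed about
$X^TX$ beyond its diagonal.

Define
\[
\Lambda=\frac{e^KR\log(np)}{\gamma\alpha},\qquad
\theta=(1+\delta\sqrt n)^{6/(R+6)} .
\]
We write $x\lesssim y$ if $x\le\Lambda^Cy$ for an absolute constant $C$.\begin{theorem}\label{t:cox}
There are absolute constants $c_1,c_2,c_3$ with the following property. Let
\[
\lambda_1=\Lambda^{c_1},\qquad k=\Lambda^{c_2}\theta D,\qquad
Q=\lceil\Lambda^{c_3}\theta D\rceil .
\]
If (a)--(c) hold, then with probability at least $1-4\alpha$ we have $|J_R|\le Q$
and, for all $r$, $m_{J_R}(\hat\beta_r)\le Q$ and
\[
\frac1n\|X(\hat\beta_r-\beta_r)\|^2\le\frac Qn .
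\]
\end{theorem}

For $B\asymp1$ and $\delta\asymp s^{-1/2}$ we have
$\theta D/n\asymp(s/n)^{(R+3)/(R+6)}$. If $R\ge\log_2(1+\delta\sqrt n)$, then
$\theta\le64$ and the error is $\lesssim D/n$. The factor $\Lambda$ is
polylogarithmic when $e^K$, $R$, $1/\gamma$ and $1/\alpha$ are.

Since the sets $J_r$ depend on the data, we need bounds for the fitting step that
hold for all $J$ at once. We use Maurey's argument in the following form. Write
$Xh=(I-\Pi_J)Xh+\sum_jh_jw_jz_j$. Replace the last sum by its unbiased estimate
from $q$ independent indices, sampled with probabilities proportional to
$|h_j|w_j|$. This gives a random vector $u'$, in the span of at most $|J|+q$
columns, such that
\begin{equation}\label{maurey}
\E u'=Xh,\qquad\E\|u'-Xh\|^2\le m_J(h)^2/q .
\end{equation}

\begin{lemma}\label{l:noise}
Suppose that $\E e^{\ip\xi v}\le e^{\sigma^2\|v\|^2/2}$ for all $v\in\R^n$. Let
$0<\alpha'<1$ and $\tau=4\sigma\sqrt{\log(10p/\alpha')}$. With probability at
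least $1-\alpha'$,
\begin{equation}\label{noise}
|\ip\xi{Xh}|\le\tau\big\{\sqrt{|J|+1}\,\|Xh\|+m_J(h)\big\}
\qquad\text{for all $J$ and $h$.}
\end{equation}
\end{lemma}

\begin{proof}
The unit sphere of $V_U$ has a $1/2$-net of size at most $5^{|U|}$, and there are
at most $p^N$ sets $U$ of size $N$. By the union bound, outside an event of
probability at most $\sum_{N\ge1}(\alpha'/2)^N\le\alpha'$, we have
$|\ip\xi u|\le\tau\sqrt{|U|/2}\,\|u\|$ for all $U$ and all $u\in V_U$. Apply this
to $u'$ in \eqref{maurey} with $q=|J|+1$, and average over $u'$.
\end{proof}

\begin{lemma}\label{l:fit}
Assume (a) and (b), and let $\lambda_1=\Lambda^{c_1}$ for a large absolute
constant $c_1$. With probability at least $1-2\alpha$, for all $r$ and all $J$,
\begin{equation}\label{pilot}
\|X(\hat\beta_r(J)-\beta_r)\|^2+m_J(\hat\beta_r(J))\lesssim|J|+1+m_J(\beta_r).
\end{equation}
\end{lemma}

\begin{proof}
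Condition on coefficients with the properties in (b), and fix $r$. We exclude
three events, each of probability at most $\alpha/(3R)$.

\emph{The score.} Write $-\nabla L_r(\beta_r)=X^T\xi$, where
$\ip\xi v=\sum_l(v_{i_l}-\ip{\pi_l}v)$. Here $i_l$ is the $l$th subject to fail in
the period, and $\pi_l$ is the probability vector on the risk set proportional to
$\exp(\beta_r^TX_i)$. Given the time of this failure and the history before it,
$i_l$ has law $\pi_l$. So the terms $d_l=v_{i_l}-\ip{\pi_l}v$ are martingale
differences.

The entries of $\pi_l$ are at most $e^{2K}/|\mathcal R_{i_l}|$, and the risk sets
strictly decrease. Hence $\sum_l\sum_i\pi_{li}v_i^2\le e^{2K}(1+\log n)\|v\|^2$.
Each subject fails at most once, so
\[
\sum_l\big\{d_l^2+\E(d_l^2\mid\text{past})\big\}\le\sigma^2\|v\|^2,
\qquad\sigma^2=5e^{2K}(1+\log n).
\]
As in \cite{BT08}, the inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that the products
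of $\exp\{d_l-d_l^2/2-\E(d_l^2\mid\text{past})/2\}$ form a supermartingale. Thus
Lemma \ref{l:noise} applies with $\alpha'=\alpha/(3R)$, and \eqref{noise} holds
with $\tau\lesssim1$.

\emph{The curvature.} By Chernoff's inequality, we may assume that the period has
at least $\gamma n/2$ failures. Let $\mathcal S$ be the set of subjects at risk at
$t_R$. Let $\|Xb\|_\infty\le K$, $h=b-\beta_r$ and $u=Xh$. The second derivative of
$L_r$ in direction $h$ is a sum, over failures, of weighted variances of $u$. On
the segment from $\beta_r$ to $b$, each member of $\mathcal S$ has weight at least
$e^{-2K}/n$ in each variance. Therefore
\begin{equation}\label{curv}
L_r(b)-L_r(\beta_r)\ge-\ip\xi u+\frac{\gamma e^{-2K}}4
\min_{|c|\le2K}\sum_{i\in\mathcal S}(u_i-c)^2 .
\end{equation}

\emph{From $\mathcal S$ to all subjects.} For each $U$, take a $1$-net of the ball
of radius $5K\sqrt n$ in the span of $V_U$ and the constant vector. It can be
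chosen with at most $(1+10K\sqrt n)^{|U|+1}$ points. Clip their entries to
$[-4K,4K]$. For a fixed clipped vector $g$, the sum $\sum_{i\in\mathcal S}g_i^2$
has independent terms in $[0,16K^2]$ and mean at least $\gamma\|g\|^2$. Since
$e^{-x}\le1-x/2$ on $[0,1]$,
\[
\mathbb P\Big(\sum_{i\in\mathcal S}g_i^2<\frac\gamma2\|g\|^2-16K^2x\Big)\le e^{-x}.
\]
By the union bound, we may assume that the reverse inequality holds for all $U$
and all these $g$, with $x=x_U\lesssim|U|+1$.

Let $m=m_J(h)\le n$ and $\bar u=u-c\mathbf 1$, where $|c|\le2K$. Then
$\|\bar u\|_\infty\le4K$. Use \eqref{maurey} with $q=\lfloor m\rfloor+1$, and note
that clipping is a contraction that fixes $\bar u$. We find one of the vectors $g$,
with $|U|\le|J|+m+1$, such that $\|\bar u-g\|\le\sqrt m+1$. Hence
\[
\sum_{i\in\mathcal S}\bar u_i^2\ge\frac12\sum_{i\in\mathcal S}g_i^2-\|\bar u-g\|^2
\ge\frac\gamma8\|\bar u\|^2-\Lambda^C(|J|+1+m).
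\]
The resulting bound is trivial if $m>n$. Also $\|\bar u\|\ge\|u\|$, because $u$ is
centered.

Insert this and \eqref{noise} into \eqref{curv}. With
$\mu=\gamma^2e^{-2K}/64$ and a new absolute constant $C$, we obtain
\[
L_r(b)-L_r(\beta_r)\ge\mu\|u\|^2-\Lambda^C\{|J|+1+m_J(b)+m_J(\beta_r)\}.
\]
At $b=\hat\beta_r(J)$ the left side is at most
$\lambda_1\{m_J(\beta_r)-m_J(b)\}$. For $\lambda_1\ge2\Lambda^C$, this proves
\eqref{pilot}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cox}]
Each round adds $O(k\log n)$ covariates in expectation. By Markov's inequality,
$|J_R|\le k'$ with probability at least $1-\alpha$, for a number $k'\lesssim k$.
Put $E_r=B\sqrt{\Delta(J_r)}$. Since $s\le D$,
\[
E_0\le B\sqrt{ns}\le D\delta\sqrt n\le D\theta^{1+R/6}.
\]

Condition on $\beta_1,\dots,\beta_{r-1}$, on the observations up to $t_{r-1}$, and
on the draws of the first $r-1$ rounds. This fixes $J_{r-1}$. By (a) and (c),
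$\beta_r$ is still $(B,\delta)$-generic. Suppose that $|J_{r-1}|\le k'$ and
$E_{r-1}\ge k$. Then \eqref{pilot} implies
$\|X\hat\beta_r(J_{r-1})-X\beta_r\|\le\varepsilon$, where
$\varepsilon^2=\Lambda^CE_{r-1}$ is fixed by the conditioning. Moreover,
\[
\frac{\varepsilon^2}{\delta^2\Delta(J_{r-1})}=\frac{\Lambda^CD}{E_{r-1}}
\le\Lambda^C\frac Dk .
\]
Apply Theorem \ref{t:group} and Markov's inequality. The conditional probability
that \eqref{pilot} holds but
\begin{equation}\label{contract}
E_r^2\le\Lambda^{C'}(D/k)^{1/3}E_{r-1}^2
\end{equation}
fails is at most $\alpha/R$. The constant $C'$ does not depend on $c_2$, so we may
take $c_2=3C'$. Then \eqref{contract} reads $E_r\le\theta^{-1/6}E_{r-1}$.

With probability at least $1-4\alpha$, therefore, \eqref{pilot} holds,
$|J_R|\le k'$, and the nonincreasing sequence $E_r$ contracts by $\theta^{-1/6}$
in every round that starts at or above $k$. On this event
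$E_R\le\max(k,D\theta)=k$. Since $m_{J_R}(\beta_r)\le E_R$ for every $r$, the
theorem follows from \eqref{pilot} with $J=J_R$.
\end{proof}

We now turn to selection. For each $r$, start from $J_R$ and run $Q$ steps of
forward least squares regression with response $X\hat\beta_r$. Let $J^*$ be the
union of the resulting sets, and define
\[
\hat A=\Big\{j\in J^*:\ \max_r\|\Pi_{J^*\setminus\{j\}}X\hat\beta_r\|^2>Q\Big\}.
\]
A true variable can be identified only if other variables cannot replace it. We
measure this by
\[
\omega_j^2=\min\Big\{\frac1n\|\Pi_Ux_j\|^2:\ j\notin U,\ |U|\le(R+2)Q\Big\},
\qquad j\in A .
\]
The numbers $\omega_j$ may tend to zero, and they place no restriction on
collinearity among the inactive covariates.

\begin{theorem}\label{t:oracle}
On the event of Theorem \ref{t:cox}, we have $\hat A=A$ whenever
\begin{equation}\label{signal}
\min_{j\in A}\ \max_r\ \beta_{rj}^2\,\omega_j^2>4Q/n .
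\end{equation}
In that case the ordinary partial likelihood fit on $\hat A$ is the oracle
estimator.
\end{theorem}

\begin{proof}
Let $u$ be the residual at some step of the forward regression for period $r$, and
let the $z_j$ be defined relative to $J_R$. Since $m_{J_R}(\hat\beta_r)\le Q$,
\[
\|u\|^2=\ip u{X\hat\beta_r}\le Q\max_j|\ip u{z_j}| .
\]
So the next step reduces $\|u\|^2$ by at least $\|u\|^4/Q^2$. Unless the residual
vanishes, it raises $\|u\|^{-2}$ by at least $Q^{-2}$. After $Q$ steps
$\|u\|^2\le Q$, and hence $\|\Pi_{J^*}X\beta_r\|\le2\sqrt Q$ for all $r$.

Let $j\in A$, and let $r$ attain the maximum in \eqref{signal}. The set
$U=(J^*\cup A)\setminus\{j\}$ has at most $(R+2)Q$ elements, so
\[
\|\Pi_{J^*\setminus\{j\}}X\beta_r\|\ge\|\Pi_UX\beta_r\|
=|\beta_{rj}|\,\|\Pi_Ux_j\|>2\sqrt Q .
\]
This forces $j\in J^*$, and then $j\in\hat A$ by the triangle inequality. If
$j\notin A$, then $A\subset J^*\setminus\{j\}$, so
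$\|\Pi_{J^*\setminus\{j\}}X\hat\beta_r\|^2\le\|X(\hat\beta_r-\beta_r)\|^2\le Q$
for all $r$. Thus $j\notin\hat A$.
\end{proof}

Take $\alpha=1/\log n$, and suppose that \eqref{signal} holds with probability
tending to one. The refitted estimator then has every limit law that the oracle
estimator has. In particular, it is asymptotically normal with the oracle
covariance when the true submodel satisfies the conditions of Andersen and Gill
\cite{AG82}.

\section{Linear model and comparison with the Elastic Net}

Let $y=X\beta+\xi$, where $\beta$ is $(B,\delta)$-generic and $\xi$ is independent
of $\beta$, with $\E e^{\ip\xi v}\le e^{\|v\|^2/2}$ for all $v$. There is only one
response, so no fresh perturbation arrives between stages. We can still repeat the
grouping step, because a random draw reveals only a limited amount of Fisher
information about $\beta$.

Fix an integer $T\ge1$, and put
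\[
\tau=4\sqrt{\log(20np)},\qquad W=\delta\sqrt n,\qquad
\rho=\Big(\frac{\tau(2\ell)^T}W\Big)^{1/(2T+1)},\qquad
\lambda^{(t)}=\frac{W\rho^{2t}}{(2\ell)^t}.
\]
Let $J_0=\emptyset$. If $\rho\ge1$, put $J_T=\emptyset$. Otherwise, for
$t=1,\dots,T$, obtain $J_t$ by adding to $J_{t-1}$ the covariates drawn in one
grouping step with $J=J_{t-1}$, $v=\Pi_Jy$ and $\lambda=\lambda^{(t)}$. Finally let
\[
\hat\beta\in\arg\min_b\Big\{\frac12\|y-Xb\|^2+2\tau\,m_{J_T}(b)\Big\}.
\]
This estimator uses $\delta$ and the noise level, but neither $s$ nor $B$.
Approximate intensities again suffice, since their total error bounds the change
in the law of a draw.

\begin{theorem}\label{t:lin}
There is an absolute constant $C$ such that, with probability at least $1-1/n$
over $\xi$,
\[
\E\Big[\frac1n\|X(\hat\beta-\beta)\|^2\ \Big|\ \xi\Big]
\le(C\ell)^{T+2}\,\frac{B\sqrt s}{\delta n}\,(1+\delta\sqrt n)^{(T+1)/(2T+1)} .
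\]
For fixed $T$, $B\asymp1$ and $\delta\asymp s^{-1/2}$, the right side is of order
$\ell^{T+2}(s/n)^{(3T+1)/(4T+2)}$.
\end{theorem}

\begin{proof}
With probability at least $1-1/n$, both \eqref{noise} and $\|\xi\|\le n^2$ hold.
Fix such a $\xi$. Then $\|y\|\le2n^2$. Comparing the objective at $\hat\beta$ and at
$\beta$, and using \eqref{noise}, we get
\begin{equation}\label{linfit}
\|X(\hat\beta-\beta)\|^2\le4\tau^2(|J_T|+1)+12\tau B\sqrt{\Delta(J_T)} .
\end{equation}
If $\rho\ge1$, the result follows from $\Delta(\emptyset)\le ns$ and
$W\le\tau(2\ell)^T$. Assume from now on that $\rho<1$. Then
$\lambda^{(t)}\ge\lambda^{(T)}=\tau/\rho\ge\tau$.

\emph{Distance and information.} Let $\mathcal H_t$ consist of all the Poisson
variables of the first $t$ stages. For each possible value of $\mathcal H_t$, its
probability $q_t(\mathcal H_t\mid\beta_A)$ is positive and smooth in $\beta_A$.
Define
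\[
\Psi_t=\nabla\log\{f(\beta_A)\,q_t(\mathcal H_t\mid\beta_A)\},\qquad
\Phi_t=\E\|\Psi_t\|^2 ,
\]
so that $\Phi_0\le s/\delta^2$. In stage $t$, write $J=J_{t-1}$,
$\lambda=\lambda^{(t)}$, $Z=\Pi_JX_A$ and $\kappa_t=\E\tr(Z^TMZ)$.

For a fixed value of $\mathcal H_{t-1}$, the field
$g(\beta_A)=Z^T\zeta(Z\beta_A+\Pi_J\xi)$ has divergence $\tr(Z^TMZ)$, and
$\|g\|\le\lambda\ell\sqrt{\Delta(J)}$ on the support of $f$. Integrate by parts
against $fq_{t-1}$ and sum over the values of $\mathcal H_{t-1}$. Together with
Lemma \ref{l:basic}(iii), this gives
\begin{equation}\label{rec1}
\E\Delta(J_t)\le\kappa_t=-\E\ip g{\Psi_{t-1}}
\le\lambda\ell\sqrt{\E\Delta(J_{t-1})\,\Phi_{t-1}} .
\end{equation}
Next, $\Psi_t-\Psi_{t-1}=\sum_j(N_j-\Gamma_j)\nabla\log\Gamma_j$ has mean zero
given $(\beta,\mathcal H_{t-1})$, and
$\nabla\log\Gamma_j=\lambda^{-1}\tanh(a_j)Z^TMz_j$. Since $MHM\preceq M$,
\begin{equation}\label{rec2}
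\Phi_t\le\Phi_{t-1}+\lambda^{-2}\,\E\tr(Z^TMHMZ)\le\Phi_{t-1}+\kappa_t/\lambda^2 .
\end{equation}
We claim that
\begin{equation}\label{induct}
\E\Delta(J_t)\le ns\rho^{2t},\qquad
\Phi_t\le\frac s{\delta^2}\Big(\frac{2\ell}\rho\Big)^{2t}.
\end{equation}
Both bounds hold for $t=0$. If they hold for $t-1$, then \eqref{rec1} gives
$\kappa_t\le ns\rho^{2t}/2$. Each of the two terms on the right of \eqref{rec2} is
then at most half the claimed bound for $\Phi_t$. This proves \eqref{induct}.

\emph{Size of the model.} In stage $t$, put $\mu=\Pi_JX\beta$, $m=m_J(\beta)$ and
$F=v-\zeta=(\lambda/p)\sum_j\sinh(a_j)z_j$. Then $\zeta=\mu-F+\Pi_J\xi$. Also
$F-\mu=Xh$ for some $h$ with $m_J(h)\le m+(\lambda/p)\sum_j|\sinh a_j|$. By
\eqref{noise} and Lemma \ref{l:basic}(i),
\begin{align*}
\frac{\lambda^2}p\sum_ja_j\sinh a_j=\ip F\zeta
&=-\|F-\mu\|^2+\ip{F-\mu}\xi+\ip\mu\zeta\\
&\le\frac{\tau^2}4(|J|+1)+\frac{\tau\lambda}p\sum_j|\sinh a_j|+(\tau+\lambda\ell)m .
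\end{align*}
Using $\tau\le\lambda$ and $\cosh a\le4+2(|a|-1)|\sinh a|$, we obtain
\[
\sum_j\Gamma_j\le4+\tfrac12(|J|+1)+4\ell m/\lambda .
\]
Put $U=(B\sqrt s/\delta)W^{(T+1)/(2T+1)}$, which is at least one. By \eqref{induct}
and $\rho\ge W^{-1/(2T+1)}$,
\[
\frac{\E m}\lambda\le\frac{B\sqrt{ns}\,\rho^{t-1}}{\lambda^{(t)}}
=\frac{B\sqrt s}\delta(2\ell)^t\rho^{-t-1}\le(2\ell)^TU .
\]
Hence $\E(|J_t|+1)\le\frac32\E(|J_{t-1}|+1)+4+4\ell(2\ell)^TU$, and so
$\E(|J_T|+1)\le(C\ell)^{T+1}U$. Finally, \eqref{induct} gives
\[
B\,\E\sqrt{\Delta(J_T)}\le\frac{B\sqrt s}\delta W\rho^T\le\sqrt{\tau(2\ell)^T}\,U .
\]
Substitution in \eqref{linfit}, with $\tau^2\le C\ell$, completes the proof.
\end{proof}

Generic coefficients alone do not explain this improvement. We show this with the
block design of Zhang, Wainwright and Jordan \cite{ZWJ17}. Let $p=n$ be even,
$a=(n-\sqrt n)^{1/2}$ and $c=n^{1/4}$. With $e_i$ the coordinate vectors, put
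\[
x_{2l-1}=ae_{2l-1}+ce_{2l},\qquad x_{2l}=ae_{2l-1}-ce_{2l}.
\]

\begin{proposition}\label{p:en}
Let $\xi\sim N(0,I)$. With probability tending to one, the following holds for
every $\beta\in[1,2]\times[-2,-1]\times\{0\}^{n-2}$ and all
$\lambda_1,\lambda_2\ge0$. The minimizer $b$ of
$\frac12\|y-Xb\|^2+\lambda_1\|b\|_1+\lambda_2\|b\|^2$ satisfies
\[
\frac1n\|X(b-\beta)\|^2>\frac1{4\sqrt n}.
\]
\end{proposition}

\begin{proof}
With probability tending to one, $|\xi_2|\le c/2$, and $|\xi_{2l-1}|\ge4$ for more
than $\sqrt n$ indices $l\ge2$. Suppose that $\|X(b-\beta)\|^2\le c^2/4$. Then the
first two coordinates of $b$ are within $1/2$ of those of $\beta$, so $b_1\ge1/2$
and $b_2\le-1/2$. Subtracting their optimality conditions gives
\[
\lambda_1+\lambda_2(b_1-b_2)=c\,(y-Xb)_2\le c^2 .
\]
Thus $\lambda_1,\lambda_2\le\sqrt n$. For $l\ge2$, let $F_l=(Xb)_{2l-1}$. Adding
the two optimality conditions of block $l$ gives
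\[
|\xi_{2l-1}-F_l|\le\lambda_1/a+\lambda_2|F_l|/a^2\le2+|F_l| .
\]
So $|F_l|\ge1$ whenever $|\xi_{2l-1}|\ge4$. Then $\|X(b-\beta)\|^2>\sqrt n$, which
is a contradiction.
\end{proof}

\section{Conclusion}

A penalty with the grouping effect, followed by adaptive weights, can replace
eigenvalue conditions on the design. The weight of a covariate should be its
distance from a random group drawn from the previous fit. For generic
coefficients, this improves the slow rate for every design. With logarithmically
many periods of drifting coefficients, it attains the oracle rate up to
logarithms.

The results have limits. They hold for most coefficient vectors, and the bounds
weaken as $\delta/B$ decreases. The tuning uses known bounds on the model
constants, and the powers of $\Lambda$ have not been optimized. Even for $R$ of
order $\log n$, the signal condition \eqref{signal} is of order $s/n$ rather than
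$1/n$. For a single coefficient vector we do not reach the oracle rate, and we do
not know whether the exponents $4/7$ and $3/4$ can be raised to $1$ in polynomial
time.

\end{document}
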